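\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newcommand{\N}{\mathds{N}}
\newcommand{\Z}{\mathds{Z}}
\newcommand{\R}{\mathds{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cell}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{A Short Proof of the Strong Consistency of the Block Bootstrap for the Sample Mean and for $U$-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharipov and Wendler studied the almost sure behaviour of the nonoverlapping block bootstrap for means and $U$-statistics of strongly mixing or near epoch dependent data. We give a short, self-contained proof of strong consistency, which treats both kinds of dependence together and uses neither chaining nor fourth moments. It yields their theorem for the mean, and their theorem for $U$-statistics of strongly mixing data, under weaker assumptions. For $U$-statistics of near epoch dependent data, we show that their statement is false as printed. We prove it, with weaker moment and rate assumptions, after correcting the continuity condition on the kernel.
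\end{abstract}

\noindent{\itshape keywords:} block bootstrap, strong consistency, $U$-statistics, strong mixing, near epoch dependence

\section{Introduction}

\subsection{Dependent Random Variables}

Resampling methods for time series rely on distant observations being almost independent. We use two classical measures of dependence between $\sigma$-fields,
\begin{align*}
\alpha(\mathcal A,\mathcal B)&=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|,\\
\beta(\mathcal A,\mathcal B)&=\frac12\sup\sum_{i,j}|P(A_i\cap B_j)-P(A_i)P(B_j)|,
\end{align*}
where the second supremum runs over finite partitions $(A_i)\subset\mathcal A$ and $(B_j)\subset\mathcal B$. A random vector may stand for the $\sigma$-field it generates. Then $\beta(\xi,\xi')$ is the total variation distance between the law of $(\xi,\xi')$ and the product of its marginals. Always $\alpha\le\beta$. See Bradley \cite{bra2} for these facts.

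\begin{definition}
Let $(Z_n)_{n\in\Z}$ be stationary and $\mathcal F_i^j=\sigma(Z_i,\ldots,Z_j)$.
\begin{enumerate}
\item $(Z_n)$ is strongly mixing if $\alpha(m):=\alpha(\mathcal F_{-\infty}^0,\mathcal F_m^\infty)\to0$, and absolutely regular if $\beta(m):=\beta(\mathcal F_{-\infty}^0,\mathcal F_m^\infty)\to0$.
\item Let $X_n$ be a fixed measurable real function of $(Z_{n+j})_{j\in\Z}$, assume that it is integrable, and put $X_n^{(l)}=E(X_n\mid\mathcal F_{n-l}^{n+l})$. The sequence $(X_n)$ is near epoch dependent on $(Z_n)$ with constants $a_l\to0$ if $E|X_0-X_0^{(l)}|\le a_l$ for all $l\ge0$.
\end{enumerate}
\end{definition}

A one-sided stationary real sequence has a two-sided extension with the same mixing coefficients, so nothing is lost by indexing with $\Z$. An integrable strongly mixing sequence is near epoch dependent on itself, with $a_l=0$.

\subsection{$U$-Statistics}

Let $(X_n)$ be stationary with marginal law $F$. For a symmetric measurable kernel $h:\R^2\to\R$, the $U$-statistic and its Hoeffding decomposition \cite{hoef} are
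\begin{equation}\label{eq:hoef}
U_n(h)=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}h(X_i,X_j)=\theta+\frac2n\sum_{i=1}^nh_1(X_i)+U_n(h_2).
\end{equation}
Here $\theta=\iint h\,dF\,dF$, $h_1(x)=\int h(x,y)\,dF(y)-\theta$ and $h_2(x,y)=h(x,y)-h_1(x)-h_1(y)-\theta$. The kernel $h_2$ is degenerate: $\int h_2(x,y)\,dF(x)=0$ for $F$-almost all $y$.

\begin{definition}
An \emph{independent pair} is a pair of random variables with law $F\times F$. A pair is \emph{admissible} if it is an independent pair or has the law of $(X_1,X_j)$ for some $j\ge1$.
\begin{enumerate}
\item $h$ has uniform $r$-moments if $E|h(X,Y)|^r$ is bounded over admissible pairs $(X,Y)$.
\item $h$ is $P$-Lipschitz-continuous if there is an $L$ such that
\begin{equation}\label{eq:PL}
E\left[|h(X,Y)-h(X',Y)|\one_{\{|X-X'|\le\epsilon\}}\right]\le L\epsilon
\end{equation}
whenever $\epsilon>0$ and both $(X,Y)$ and $(X',Y)$ are admissible.
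\item $h$ is \emph{jointly} $P$-Lipschitz-continuous if there is an $L$ such that
\begin{equation}\label{eq:JPL}
E\left[|h(X,Y)-h(X',Y')|\one_{\{|X-X'|\le\epsilon,\ |Y-Y'|\le\epsilon\}}\right]\le L\epsilon
\end{equation}
whenever $\epsilon>0$, $(X,Y)$ is admissible and $(X',Y')$ is an independent pair.
\end{enumerate}
\end{definition}

The first two notions are those of Dehling and Wendler \cite{dehl} and of Sharipov and Wendler \cite{shar}. The third is our replacement for the second under near epoch dependence.

\begin{example}
Condition \eqref{eq:JPL} holds for Lipschitz kernels, such as that of Gini's mean difference. It holds for every kernel if $F$ has finite support, as in the $\chi^2$-test. By the mean value theorem it holds for polynomials of degree $d$ if $E|X_1|^{d-1}<\infty$, and it is preserved when a Lipschitz function is applied to $h$. It also follows from the variation condition of Denker and Keller \cite{denk},
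\[
E\sup_{|x-X'|\le\epsilon,\ |y-Y'|\le\epsilon}|h(x,y)-h(X',Y')|\le L\epsilon\qquad\text{for an independent pair }(X',Y').
\]
This covers kernels with jumps, for instance $\one_{\{|x-y|\le t\}}$ when $F$ has a bounded density.
\end{example}

\subsection{Block Bootstrap}

The nonoverlapping block bootstrap goes back to Carlstein \cite{carl}. Given a block length $p=p(n)$, put $k=\lfloor n/p\rfloor$ and $B_b=\{(b-1)p+1,\ldots,bp\}$. Draw labels $\tau_1,\ldots,\tau_k$ uniformly from $\{1,\ldots,k\}$, independently of each other and of the data. The observations in $B_{\tau_1},\ldots,B_{\tau_k}$ form the bootstrap sample $X_1^*,\ldots,X_{kp}^*$. We write $\bar X_n^*$ and $U_n^*(h)$ for its mean and its $U$-statistic, and $\bar X_n$ for the mean of $X_1,\ldots,X_n$. A star on $P$, $E$ or $\Var$ indicates conditioning on the data.

Almost sure limit theorems for the circular block bootstrap of mixing sequences are due to Shao and Yu \cite{shao} and Peligrad \cite{peli}. For nonoverlapping blocks, Sharipov and Wendler \cite{shar} treated the mean (their Theorem 2.2) and $U$-statistics (their Theorem 2.5), under strong mixing and under near epoch dependence. Their argument for the mean is different in the two cases, and it imports two central limit theorems, several moment bounds and three maximal inequalities. For $U$-statistics they add the covariance inequalities of \cite{dehl,deh2}, a case analysis of how four bootstrap indices fall into blocks, and a chaining argument.

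Later, Dehling, Sharipov and Wendler \cite{dsw} treated means in Hilbert spaces with $2+\delta$ moments. They use the coupling of Borovkova et al.\ \cite{boro}, fourth moment bounds and a Rademacher--Menshov inequality. Sharipov, Tewes and Wendler \cite{stw} proved consistency in probability for a different resampling scheme. We know of no other proof of Theorem 2.5 of \cite{shar}.

Our aim is a direct proof from textbook facts. It rests on three observations.
\begin{enumerate}
\item The bootstrap of the mean is governed by three empirical moments of the block sums. A single covariance estimate controls all three, for both kinds of dependence.
\item Given the data, $U_n^*(h_2)$ is an ordinary $U$-statistic of the independent labels $\tau_t$. Hoeffding's variance formula bounds its variance by three sums of squares. Two of them increase with $k$, and a one-line inequality handles the third. This replaces both the case analysis and the chaining.
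\item One discretization of the real line gives the moment bound for $h_2$ under both kinds of dependence, and also the near epoch dependence of $(h_1(X_n))$.
\end{enumerate}

\section{Main Results}

Let $\mathcal N_\nu=\{2^\nu+1,\ldots,2^{\nu+1}\}$. Our condition on the block length is that of \cite{shar}:
\begin{equation}\label{eq:p}
p(n)\to\infty,\qquad p(n)=O(n^\kappa)\text{ for some }\kappa<1,\qquad p\text{ is constant on each }\mathcal N_\nu.
\end{equation}
Constants $C$ may change from line to line. They may depend on the process, the kernel and the fixed exponents, but never on indices, block lengths or truncation levels.

\subsection{Bootstrap for the sample mean}

\begin{theorem}\label{thm:mean}
Let $(X_n)$ be near epoch dependent on a strongly mixing process, with $EX_0=\mu$ and $E|X_0|^{2+\delta}<\infty$ for some $\delta\in(0,\infty)$. Suppose that \eqref{eq:p} holds and that
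\[
\alpha(m)=O(m^{-\alpha})\ \text{ with }\ \alpha>\frac{2+\delta}{\delta},\qquad a_l=O(l^{-a})\ \text{ with }\ a>\frac{1+\delta}{\delta}.
\]
Then $\sigma^2=\sum_{j\in\Z}\Cov(X_0,X_j)$ converges absolutely and $\Var^*[\sqrt{kp}\,\bar X_n^*]\to\sigma^2$ a.s. If $\sigma^2>0$, then
\[
\sup_{x\in\R}\left|P^*\left[\sqrt{kp}\,(\bar X_n^*-E^*\bar X_n^*)\le x\right]-P\left[\sqrt n\,(\bar X_n-\mu)\le x\right]\right|\to0\quad\text{a.s.}
\]
\end{theorem}

\begin{remark}
This contains both parts of Theorem 2.2 of \cite{shar}. The first part is the case $a_l=0$; for bounded variables and $\alpha>1$, take $\delta$ large. The second part assumes more than four moments and $\sum_m m^2(a_m^{\delta/(3+\delta)}+\beta(m)^{\delta/(4+\delta)})<\infty$. This forces polynomial rates with exponents above $2$, so our theorem applies with $2$ in place of $\delta$.
\end{remark}

\subsection{Bootstrap for $U$-Statistics}

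\begin{theorem}\label{thm:U}
Let $(X_n)$ be stationary and let $h$ have uniform $(2+\delta)$-moments for some $\delta\in(0,\infty)$. Suppose that \eqref{eq:p} holds and that we are in one of the following cases.
\begin{enumerate}
\item $h$ is $P$-Lipschitz-continuous, $E|X_0|^\gamma<\infty$ for some $\gamma>0$, and $(X_n)$ is strongly mixing with
\[
\alpha(m)=O(m^{-\alpha}),\quad\alpha>\frac{3\gamma\delta+\delta+5\gamma+2}{2\gamma\delta}.
\]
\item $h$ is jointly $P$-Lipschitz-continuous, and $(X_n)$ is near epoch dependent on an absolutely regular process with
\[
\beta(m)=O(m^{-\beta}),\quad\beta>\frac{2+\delta}{\delta},\qquad a_l=O(l^{-a}),\quad a>\frac{3+2\delta}{\delta}.
\]
\end{enumerate}
Then
\begin{equation}\label{eq:var}
\Var^*\left[\sqrt{kp}\,U_n^*(h)\right]-\Var\left[\sqrt n\,U_n(h)\right]\to0\quad\text{a.s.}
\end{equation}
If $\sigma_h^2:=\sum_{j\in\Z}\Cov(h_1(X_0),h_1(X_j))>0$, then
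\begin{equation}\label{eq:dist}
\sup_{x\in\R}\left|P^*\left[\sqrt{kp}\,(U_n^*(h)-E^*U_n^*(h))\le x\right]-P\left[\sqrt n\,(U_n(h)-\theta)\le x\right]\right|\to0\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{remark}
Case 1 is the first part of Theorem 2.5 of \cite{shar}, without the assumption $E|h_1(X_1)|^{4+\delta}<\infty$. (The conditions $p\to\infty$ and $\sigma_h^2>0$ are tacit there: they are hypotheses of the theorem for the mean, which that proof invokes.) In case 2 we drop the same moment assumption, and we relax their rates $\beta>(12+3\delta)/\delta$ and $a>(9+3\delta)/\delta$. However, we assume \eqref{eq:JPL} where they assume \eqref{eq:PL}. The next example shows that a change is unavoidable.
\end{remark}

\begin{example}\label{ex:false}
Let $(Z_n)_{n\in\Z}$ be independent fair bits, and let $X_n$ have the binary digits
\[
Z_n,\ Z_{n+1},\ Z_{n-1},\ Z_{n+2},\ Z_{n-2},\ \ldots
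\]
Then $X_n$ is uniform on $[0,1]$, and the sequence is near epoch dependent with $a_l=4^{-l}$. Each $X_n$ almost surely determines all the bits. So there are Borel maps $\psi_j$ with $X_{n+j}=\psi_j(X_n)$ a.s.\ for all $n,j\in\Z$. Let $O\subset\R^2$ be the union of their graphs and of the reflections of these graphs in the diagonal. This is a symmetric Lebesgue null set. Put
\[
h(x,y)=x+y+\one_O(x,y).
\]
The indicator is a.s.\ $0$ on independent pairs and a.s.\ $1$ on all other admissible pairs. If the two pairs in \eqref{eq:PL} are of the same kind, the indicators cancel. Otherwise one of $X,X'$ is a function of $Y$ and the other is independent of $Y$. Then $X$ and $X'$ are independent, and $P(|X-X'|\le\epsilon)\le2\epsilon$. Hence \eqref{eq:PL} holds with $L=3$. Moreover $\theta=1$, $h_1(x)=x-\frac12$ a.e.\ and $\sigma_h^2=\frac14$. Thus all assumptions of the second part of Theorem 2.5 of \cite{shar} are met.

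But $\sqrt n\,(U_n(h)-\theta)=2\sqrt n\,\bar X_n\to\infty$ a.s. On the other hand $U_n^*(h)=2\bar X_n^*+1$, so the bootstrap distribution tends to $N(0,1)$ by Theorem \ref{thm:mean}. The supremum in \eqref{eq:dist} therefore tends to $1$.
\end{example}

\begin{remark}
Kernels carried by orbits are known from counterexamples to the ergodic theorem for $U$-statistics, see Aaronson et al.\ \cite{aaro} and Dehling, Giraudo and Voln\'y \cite{dgv}. The point here is that \eqref{eq:PL} does not exclude them. The proof in \cite{shar} relies on Lemma 4.3 of \cite{deh2}, where the arguments of the kernel are exchanged one at a time, and the intermediate pairs need not be admissible. The natural repair of that step is to require \eqref{eq:PL} for admissible $(X,Y)$ and \emph{every} $X'$ with law $F$. By symmetry of $h$ and the triangle inequality this implies \eqref{eq:JPL} with constant $2L$, so Theorem \ref{thm:U} covers that version too.
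\end{remark}

\section{Preliminary results}

Put $r=2+\delta$ and $[x]_T=\max(-T,\min(x,T))$. Besides Lyapunov's central limit theorem, we use the following standard facts.
\begin{enumerate}
\item[(F1)] The mixing inequality \cite{mcle}: $\|E(\xi\mid\mathcal G)-E\xi\|_s\le6\,\alpha(\xi,\mathcal G)^{1/s-1/t}\|\xi\|_t$ for $1\le s<t\le\infty$.
\item[(F2)] Burkholder's inequality \cite{burk}: $\|\sum_id_i\|_s^2\le C_s\sum_i\|d_i\|_s^2$ for martingale differences $d_i$ and $2\le s<\infty$.
\item[(F3)] The martingale central limit theorem \cite{bill}: if $(e_i)$ is a stationary ergodic sequence of square integrable martingale differences, then $n^{-1/2}\sum_{i=1}^ne_i\to N(0,Ee_0^2)$ in law.
\item[(F4)] Khintchine's inequality: $(\sum_ix_i^2)^{1/2}\le CE|\sum_i\pm x_i|$ for independent fair signs.
\item[(F5)] Maximal coupling: two laws on a countable set at total variation distance $d$ are the laws of two random variables that differ with probability $d$.
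\end{enumerate}

\subsection{Inequalities and Central Limit Theorem for Partial Sums}

Our only maximal inequality is a discrete form of the Sobolev-type bound that Gallagher \cite{gall} used for the large sieve. It is crude, but we will have a power of $K$ to spare.

\begin{lemma}\label{lem:max}
If $\xi_1,\ldots,\xi_K\in L^2$ and $S_k=\xi_1+\dots+\xi_k$, then
\[
E\max_{k\le K}S_k^2\le2\sum_{k=1}^K\|S_k\|_2\|\xi_k\|_2.
\]
\end{lemma}

\begin{proof}
Sum $S_k^2-S_{k-1}^2=2S_k\xi_k-\xi_k^2\le2|S_k\xi_k|$ and use the Cauchy--Schwarz inequality.
\end{proof}

The central limit theorem below is due to Ibragimov \cite{ibra}, and for strongly mixing sequences the moment bound is due to Yokoyama \cite{yoko}. We obtain both at once from the martingale method of Gordin \cite{gord} and McLeish \cite{mcle}, applied on dyadic scales (compare \cite{puw}).

\begin{lemma}\label{lem:sum}
Let $(X_n)$ be as in Theorem \ref{thm:mean} with $\mu=0$, and let $S_n=X_1+\dots+X_n$. Then the series $\sigma^2$ converges absolutely, $ES_n^2/n\to\sigma^2$, and $S_n/\sqrt n\to N(0,\sigma^2)$ in law. Moreover, $\|S_n\|_s\le C\sqrt n$ for some $s\in(2,3)$.
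\end{lemma}

\begin{proof}
Write $E_j=E(\,\cdot\mid\mathcal F_{-\infty}^j)$ and $V_i^m=E_{i+m}X_i-E_{i-m}X_i$ for $m\ge1$. With $l=\lfloor m/2\rfloor$ and $\Delta=X_0-X_0^{(l)}$,
\[
X_0-V_0^m=\Delta-E_m\Delta+E_{-m}\Delta+E_{-m}X_0^{(l)}.
\]
Let $1<s<r$. Bound $\|\Delta\|_s$ by H\"older interpolation between $\|\Delta\|_1\le a_l$ and $\|\Delta\|_r\le C$, and bound the last term by (F1). This gives
\begin{equation}\label{eq:mixingale}
\|X_0-V_0^m\|_s\le Cm^{-\rho(1/s-1/r)},\qquad\rho:=\min\Big(\alpha,\frac{ar}{r-1}\Big)>\frac r{r-2}.
\end{equation}
For $j\ge2$ and $m=\lfloor j/2\rfloor$, the variables $V_0^m$ and $V_j^m$ are orthogonal. Hence
\[
|EX_0X_j|\le3\|X_0\|_r\|X_0-V_0^m\|_{r/(r-1)}\le Cj^{-\rho(r-2)/r}.
\]
This is summable, and so $ES_n^2/n\to\sigma^2$.

Since $\rho(1/2-1/r)>1/2$, we can fix $s\in(2,\min(3,r))$ with $\rho(1/s-1/r)=1/2+\zeta$ and $\zeta>0$. The variable $d_i=V_i^{2m}-V_i^m$ is $\mathcal F_{-\infty}^{i+2m}$-measurable and $E_{i-2m}d_i=0$. So the $d_i$ are martingale differences along each residue class modulo $4m$. Applying (F2) to each class and adding, we get $\|\sum_{i=1}^nd_i\|_s\le C\sqrt{mn}\,\|d_0\|_s\le C\sqrt n\,m^{-\zeta}$. Summation over the scales $m,2m,4m,\ldots$ yields
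\begin{equation}\label{eq:approx}
\Big\|S_n-\sum_{i=1}^nV_i^m\Big\|_s\le C\sqrt n\,m^{-\zeta}.
\end{equation}

Finally, put $\Pi_j=E_j-E_{j-1}$, so that $V_i^m=\sum_{-m<j\le m}\Pi_{i+j}X_i$. The martingale differences $e_i=\sum_{-m<j\le m}\Pi_iX_{i-j}$ are stationary, and they are ergodic because $(Z_n)$ is. The sums $\sum_{i=1}^nV_i^m$ and $\sum_{i=1}^ne_i$ consist of the same terms, apart from at most $2m^2$ boundary terms of bounded $L^s$-norm. For $m=1$, \eqref{eq:approx} and (F2) now give $\|S_n\|_s\le C\sqrt n$. For any fixed $m$, \eqref{eq:approx} gives
\[
\limsup_{n\to\infty}\,n^{-1/2}\Big\|S_n-\sum_{i=1}^ne_i\Big\|_2\le Cm^{-\zeta},
\]
and in particular $|\,\|e_0\|_2-\sigma|\le Cm^{-\zeta}$. Apply (F3) and let $m\to\infty$.
\end{proof}

\subsection{Moment Inequalities for $U$-Statistics}

In this subsection the assumptions of Theorem \ref{thm:U} are in force. By Jensen's inequality, $h_1\in L^r(F)$ and $h_2$ has uniform $r$-moments. If $X$ and $X'$ have law $F$, we may take $Y=Y'$ independent of $(X,X')$ in \eqref{eq:PL} or \eqref{eq:JPL}, and we obtain
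\begin{equation}\label{eq:h1}
E\left[|h_1(X)-h_1(X')|\one_{\{|X-X'|\le\epsilon\}}\right]\le L\epsilon.
\end{equation}
Thus $h_2$ and its truncations $[h_2]_T$ satisfy the same continuity condition as $h$, with constant $3L$.

Fix $\lambda\in(1,2)$ such that the lower bounds for $\alpha$, or for $\beta$ and $a$, remain valid when multiplied by $\lambda$. To each $m\in\N$ we attach
\[
T=m^{\lambda/\delta},\qquad\epsilon=T^{-1-\delta},\qquad q=T^{-2-\delta},\qquad l=\lfloor m/3\rfloor.
\]
Then $T^2q=T\epsilon=T^{-\delta}=m^{-\lambda}$, and the rate assumptions give
\begin{equation}\label{eq:rates}
\begin{aligned}
&\alpha(m)\le Cq^{1+1/(2\gamma)}\epsilon^{1/2}&&\text{in case 1,}\\
&\beta(m-2l)\le Cq,\quad a_l\le C\epsilon q&&\text{in case 2.}
\end{aligned}
\end{equation}

We cut $\R$ into intervals of length $\epsilon$, called cells, and write $\cell x$ for the cell containing $x$. An index $i$ is \emph{$m$-separated} from some other indices if these are all $\ge i+m$ or all $\le i-m$. The use of (F4) in the next proof is Bradley's idea \cite{bra1}.

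\begin{lemma}\label{lem:cells}
For each $m$, the cells can be chosen so that, whenever $i$ is $m$-separated from $j_1,j_2,j_3$,
\begin{equation}\label{eq:cells}
\beta\big(\cell{X_i},(\cell{X_{j_1}},\cell{X_{j_2}},\cell{X_{j_3}})\big)\le Cq.
\end{equation}
In case 1 we even have $\beta(\cell{X_i},(X_{j_1},X_{j_2},X_{j_3}))\le Cq$. In case 2 we also have $P(\cell{X_0}\ne\cell{X_0^{(l)}})\le Cq$.
\end{lemma}

\begin{proof}
\emph{Case 1.} Take any such partition. For a cell $\Gamma$ let
\[
d_\Gamma=P(X_i\in\Gamma\mid X_{j_1},X_{j_2},X_{j_3})-F(\Gamma).
\]
We must bound $\frac12E\sum_\Gamma|d_\Gamma|$. Put $R=q^{-1/\gamma}$. The cells that miss $[-R,R]$ contribute at most $P(|X_0|>R)\le Cq$. There are at most $4R/\epsilon$ other cells. For the sum over these, the Cauchy--Schwarz inequality, (F4), and (F1) with $s=1$, $t=\infty$ give
\[
E\sum_\Gamma|d_\Gamma|\le C\sqrt{R/\epsilon}\ \max_{\pm}E\Big|\sum_\Gamma\pm d_\Gamma\Big|\le C\sqrt{R/\epsilon}\ \alpha(m)\le Cq.
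\]
The maximum is over deterministic signs, and the last step is \eqref{eq:rates}.

\emph{Case 2.} If the grid $\epsilon\Z$ is shifted uniformly at random, two points $x,y$ fall into different cells with probability at most $|x-y|/\epsilon$. So for some fixed shift, $P(\cell{X_0}\ne\cell{X_0^{(l)}})\le a_l/\epsilon\le Cq$. By stationarity, replacing each variable $X_j$ in \eqref{eq:cells} by $X_j^{(l)}$ changes the joint law and the two marginals by at most $Cq$ in total variation. After the replacement, the coefficient is at most $\beta(m-2l)\le Cq$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $g=[h_2]_T$, and let $G(x,y)$ be the $F\times F$-average of $g$ over $\cell x\times\cell y$ (zero if this is a null set). Then
\[
E|g(X,Y)-G(X,Y)|\le C\epsilon
\]
if $(X,Y)$ is an independent pair, and also if $(X,Y)=(X_i,X_j)$ with $|i-j|\ge m$.
\end{lemma}

\begin{proof}
Given an independent pair $(X,Y)$, draw $X'$ and $Y'$ independently from $F$ conditioned on $\cell X$ and on $\cell Y$. Then $G(X,Y)=E(g(X',Y')\mid X,Y)$, and $(X',Y)$ and $(X',Y')$ are independent pairs. By the continuity condition and the symmetry of $g$,
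\[
E|g(X,Y)-G(X,Y)|\le E|g(X,Y)-g(X',Y)|+E|g(X',Y)-g(X',Y')|\le6L\epsilon.
\]

Now let $(X,Y)=(X_i,X_j)$. By symmetry we may assume $j\ge i+m$. On an enlarged probability space there is an independent pair $(X',Y')$ such that
\[
A=\{\cell{X'}=\cell X,\ \cell{Y'}=\cell Y\}\quad\text{satisfies}\quad P(A^c)\le Cq,
\]
and in case 1 we can take $Y'=Y$. Indeed, in case 2, use Lemma \ref{lem:cells} and (F5) to couple $(\cell X,\cell Y)$ with a pair of independent cells having the same marginals. In case 1, use them conditionally on $Y$ to couple $\cell X$ with a copy independent of $Y$. In both cases, then draw the new points independently from $F$ conditioned on the new cells.

On $A$ we have $G(X,Y)=G(X',Y')$. Therefore
\[
E|g(X,Y)-G(X,Y)|\le E\big[|g(X,Y)-g(X',Y')|\one_A\big]+E|g(X',Y')-G(X',Y')|+2TP(A^c).
\]
The three terms are at most $3L\epsilon$, $6L\epsilon$ and $CTq=C\epsilon$.
\end{proof}

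The next lemma is all that we need to know about $h_2$. Counting quadruples by their outer gaps is Yoshihara's method \cite{yosh}, and the truncation follows \cite{dehl}.

\begin{lemma}\label{lem:rect}
Let $\eta=(\lambda-1)/3$. If $I$ and $J$ are intervals of at most $N$ integers each, then
\[
E\Big(\sum_{i\in I}\sum_{j\in J}h_2(X_i,X_j)\Big)^2\le C|I|N^{2-\eta}.
\]
The same bound holds if the terms with $i=j$ are left out.
\end{lemma}

\begin{proof}
Suppose that $|i-j|\ge m$, $|i'-j'|\ge m$, and that one of the four indices is $m$-separated from the other three. We claim that
\begin{equation}\label{eq:cov}
|E\,h_2(X_i,X_j)h_2(X_{i'},X_{j'})|\le Cm^{-\lambda}.
\end{equation}
By symmetry, let $i$ be the separated index. Let $\tilde X$ have law $F$ and be independent of the data. The inequality $|xy-[x]_T[y]_T|\le T^{-\delta}(|x|^r+|y|^r)$ allows us to replace $h_2$ by $g$, and Lemma \ref{lem:step} allows us to replace $g$ by $G$. So both for $\xi=X_i$ and for $\xi=\tilde X$,
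\[
|E\,h_2(\xi,X_j)h_2(X_{i'},X_{j'})-E\,G(\xi,X_j)G(X_{i'},X_{j'})|\le C(T^{-\delta}+T\epsilon).
\]
For $\xi=\tilde X$ the first expectation vanishes, since $h_2$ is degenerate. The two values of the second expectation differ by at most $CT^2q$, by \eqref{eq:cells}. This proves \eqref{eq:cov}.

Put $M=N^{1/3}$. At most $3M|I|$ terms of the double sum have $|i-j|\le M$. With or without the diagonal, their sum has second moment at most $CM^2|I|^2\le C|I|N^{2-\eta}$.

Expand the square of the sum of the other terms. Order each quadruple $(i,j,i',j')$ as $t_1\le t_2\le t_3\le t_4$, and let $w=\max(t_2-t_1,t_4-t_3)$. Since $|i-i'|<N$ and $|j-j'|<N$, we have $w<N$. By \eqref{eq:cov} with $m=\min(|i-j|,|i'-j'|,w)$, or by the Cauchy--Schwarz inequality if $w=0$, the quadruple contributes at most
\[
C\left(|i-j|^{-\lambda}+|i'-j'|^{-\lambda}+(1+w)^{-\lambda}\right).
\]
As $|i-j|$ and $|i'-j'|$ exceed $M$, the first two terms add up to at most $C|I|^2NM^{1-\lambda}\le C|I|N^{2-\eta}$. A quadruple is determined by its ordering, its two outer gaps, the index $i$, and one index of whichever of the pairs $(t_1,t_2)$, $(t_3,t_4)$ does not contain $i$. So at most $C(1+w)|I|N$ quadruples have a given $w$, and the third term adds up to at most $C|I|N^{3-\lambda}\le C|I|N^{2-\eta}$.
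\end{proof}

\begin{lemma}\label{lem:lin}
The sequence $(h_1(X_n))$ satisfies the assumptions of Theorem \ref{thm:mean}.
\end{lemma}

\begin{proof}
In case 1 it is strongly mixing, and the bound on $\alpha$ implies $\alpha>(2+\delta)/\delta$. In case 2, given $l\ge1$, take $m=3l$ and let $\phi(x)$ be the $F$-average of $[h_1]_T$ over $\cell x$ (zero on null cells). Redrawing $X_0$ within its cell and using \eqref{eq:h1}, we get $E|[h_1(X_0)]_T-\phi(X_0)|\le L\epsilon$. Hence, by Lemma \ref{lem:cells},
\[
E|h_1(X_0)-\phi(X_0^{(l)})|\le CT^{-1-\delta}+L\epsilon+2TP(\cell{X_0}\ne\cell{X_0^{(l)}})\le C\epsilon.
\]
Since $\phi(X_0^{(l)})$ is $\mathcal F_{-l}^l$-measurable, replacing it by $E(h_1(X_0)\mid\mathcal F_{-l}^l)$ at most doubles the left side. So the approximation constants of $(h_1(X_n))$ are $O(l^{-\lambda(1+\delta)/\delta})$. The mixing rate follows from $\alpha(m)\le\beta(m)$.
\end{proof}

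\section{Proofs of the theorems}

Consider $n\in\mathcal N_\nu$ with $\nu$ large. On this range $p$ is constant, and $K/3\le k\le K$, where $K=\lfloor2^{\nu+1}/p\rfloor$. By \eqref{eq:p}, $K$ grows at least geometrically in $\nu$. By the Borel--Cantelli lemma, a sequence $A_n$ therefore tends to $0$ almost surely as soon as
\begin{equation}\label{eq:BC}
E\max_{n\in\mathcal N_\nu}|A_n|\le CK^{-\vartheta}\qquad\text{for some fixed }\vartheta>0\text{ and all large }\nu.
\end{equation}

\subsection{Bootstrap for the sample mean}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Assume $\mu=0$ and put $W_b=p^{-1/2}\sum_{i\in B_b}X_i$. By Lemma \ref{lem:sum}, $E|W_b|^s\le C$ and $EW_1^2\to\sigma^2$. Fix $u\in(2,s)$, and let $f(x)$ be one of $x$, $x^2$ and $|x|^u$. We claim that
\begin{equation}\label{eq:lln}
A_n:=\frac1k\sum_{b=1}^k\big(f(W_b)-Ef(W_b)\big)\to0\quad\text{a.s.}
\end{equation}
For $R\ge1$, the function $f_R(x)=f([x]_R)$ is bounded by $R^3$ and has Lipschitz constant at most $3R^2$. Also $E|f(W_b)-f_R(W_b)|\le CR^{u-s}$.

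Suppose that $d\ge1$ blocks lie between $B_b$ and $B_c$. In $W_b$ and $W_c$, replace each $X_i$ by $X_i^{(l)}$ with $l=\lfloor dp/3\rfloor$. Since $a>1$, this changes each of them by at most $\sqrt p\,a_l\le C/d$ in $L^1$. Since $\alpha>1$, the two new sums have mixing coefficient at most $\alpha(l+1)\le C/d$. Using (F1), and the trivial bound when $|b-c|\le1$, we get for all $b,c$
\[
|\Cov(f_R(W_b),f_R(W_c))|\le\frac{CR^6}{1+|b-c|}.
\]
Let $\xi_b=f_R(W_b)-Ef_R(W_b)$. For $k\le K$, the variance of $\xi_1+\dots+\xi_k$ is thus at most $CR^6K\log(2K)\le CR^6K^{3/2}$. Lemma \ref{lem:max} gives $E\max_{k\le K}(\xi_1+\dots+\xi_k)^2\le CR^6K^{7/4}$, and so
\[
E\max_{n\in\mathcal N_\nu}|A_n|\le C\left(R^3K^{-1/8}+R^{u-s}\right).
\]
With $R=K^{1/48}$ this is \eqref{eq:BC}, and \eqref{eq:lln} follows.

Let $\bar W=k^{-1}\sum_{b\le k}W_b$. Given the data,
\[
\sqrt{kp}\,(\bar X_n^*-E^*\bar X_n^*)=\frac1{\sqrt k}\sum_{t=1}^k(W_{\tau_t}-\bar W)
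\]
is a normalized sum of centered i.i.d.\ variables. By \eqref{eq:lln}, almost surely $\bar W\to0$, the variance $k^{-1}\sum_{b\le k}W_b^2-\bar W^2$ tends to $\sigma^2$, and $E^*|W_{\tau_1}-\bar W|^u$ stays bounded. If $\sigma^2>0$, Lyapunov's theorem shows that the bootstrap distribution tends to $N(0,\sigma^2)$ almost surely. By Lemma \ref{lem:sum}, the law of $\sqrt n\,\bar X_n$ has the same limit. The distribution functions converge uniformly because the limit is continuous.
\end{proof}

\subsection{Bootstrap for $U$-Statistics}

\begin{proof}[Proof of Theorem \ref{thm:U}]
Apply the decomposition \eqref{eq:hoef} to the sample and to the bootstrap sample. By Lemma \ref{lem:lin}, Lemma \ref{lem:sum} and Theorem \ref{thm:mean}, the two linear parts, centered and scaled, have variances tending to $4\sigma_h^2$. If $\sigma_h^2>0$, their laws tend to $N(0,4\sigma_h^2)$. For the bootstrap, both statements hold almost surely. By Lemma \ref{lem:rect}, $E[nU_n(h_2)^2]\le Cn^{-\eta}\to0$. Hence \eqref{eq:var} and \eqref{eq:dist} follow from Minkowski's inequality and Slutsky's lemma once we show that
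\begin{equation}\label{eq:rest}
A_n:=\Var^*\left[\sqrt{kp}\,U_n^*(h_2)\right]\to0\quad\text{a.s.}
\end{equation}

Put
\[
D_b=\sum_{i,j\in B_b,\ i<j}h_2(X_i,X_j),\qquad H_{bc}=\sum_{i\in B_b}\sum_{j\in B_c}h_2(X_i,X_j).
\]
Then
\[
Q_n^*:=\sum_{1\le i<j\le kp}h_2(X_i^*,X_j^*)=\sum_{t=1}^kD_{\tau_t}+\sum_{1\le t<t'\le k}H_{\tau_t\tau_{t'}}.
\]
The first sum has conditional variance at most $\sum_{b\le k}D_b^2$. For the second we use Hoeffding's computation \cite{hoef}. Each of its fewer than $k^2$ terms has conditional variance at most $k^{-2}\sum_{b,c\le k}H_{bc}^2$. Terms with disjoint $\{t,t'\}$ are conditionally independent. Fewer than $k^3$ ordered pairs of terms share exactly one index, and each such pair has conditional covariance
\[
\Var^*\Big[\frac1k\sum_{c\le k}H_{\tau_1c}\Big]\le\frac1{k^3}\sum_{b\le k}\Big(\sum_{c\le k}H_{bc}\Big)^2.
\]
It follows that
\begin{equation}\label{eq:squares}
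\frac12\max_{n\in\mathcal N_\nu}\Var^*Q_n^*\le\sum_{b\le K}D_b^2+\sum_{b,c\le K}H_{bc}^2+\sum_{b\le K}\max_{k\le K}\Big(\sum_{c\le k}H_{bc}\Big)^2.
\end{equation}

Let $N=Kp$. For $b,c,k\le K$, Lemma \ref{lem:rect} gives
\[
ED_b^2\le Cp^3,\qquad EH_{bc}^2\le Cp^3,\qquad E\Big(\sum_{c\le k}H_{bc}\Big)^2\le CpN^{2-\eta}.
\]
By Lemma \ref{lem:max}, each maximum on the right of \eqref{eq:squares} has expectation at most
\[
CK\,(pN^{2-\eta})^{1/2}\,p^{3/2}=CpN^{2-\eta/2}.
\]
Since $A_n\le CN^{-3}\Var^*Q_n^*$ for $n\in\mathcal N_\nu$, we conclude that
\[
E\max_{n\in\mathcal N_\nu}A_n\le CN^{-3}\left(K^2p^3+N^{3-\eta/2}\right)\le CK^{-\eta/2}.
\]
This is \eqref{eq:BC}, so \eqref{eq:rest} holds.
\end{proof}

\begin{remark}
Suppose only that $p\to\infty$ and $p/n\to0$. The estimates of this section, applied to a single $n$ with $K=k$, show that the quantities in \eqref{eq:lln} and \eqref{eq:rest} tend to $0$ in $L^1$. Passing to almost surely convergent subsequences, we see that both theorems then hold with convergence in probability. This gives Theorem 2.4 of \cite{shar} as well. Its second part needs the same correction, again by Example \ref{ex:false}.
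\end{remark}

\end{document}
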